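# Privacy Games in a Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sheffet and Vadhan asked whether a selfish agent whose only privacy concern is an explicit payment to an adversary behaves in a differentially private way. For one agent, the answer is sensitive to the payment. We study a survey of $n\to\infty$ agents with independent types. Each agent makes a bounded payment to an adversary who sees the published result and knows all the other types. Each agent also has a private value for answering truthfully, whose distribution has positive density at zero and some mass above the stakes.

Suppose that types are binary and the exact count of the reports is published. For every payment under which the type matters to the adversary, every Bayesian Nash equilibrium is $(\epsilon,n^{-\Omega(1)})$-differentially private for each fixed $\epsilon>0$, although only a vanishing fraction of the agents lie. If the adversary needs a log-likelihood ratio of $\epsilon^*>0$ to change her action, then $\Theta(\log n)$ agents lie. In that case the equilibrium is not $(\epsilon,1/n)$-private for any fixed $\epsilon<\epsilon^*$, and it is $(2\epsilon^*,o(1/n))$-private provided $\epsilon^*\le 1/4$.

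We then let a curator who cares only about mean squared error choose any mechanism. For finite payment matrices with a unique best action at the prior, the error of every asymptotically optimal counting mechanism converges to an explicit geometric law. If the adversary needs the same evidence in both directions, the $\epsilon^*$-differentially private geometric mechanism is asymptotically optimal. For smooth, strongly proper scoring rules, the optimal error is instead asymptotically Gaussian, with variance $\Theta(\sqrt n)$.

## 1 Introduction

Differential privacy (DP) [DMNS06, DKM+06] usually enters an economic model as an assumption. Either the designer must satisfy it, or the agents' utilities contain a cost expressed through it [GR11, NOS12, CCK+13]. Such models cannot say whether people with concrete fears have any reason to want this particular guarantee, or where its parameters should come from.

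Chen, Sheffet and Vadhan [CSV14] proposed a way to find out. In their coupon game, an agent gains from revealing her type and then makes an explicit payment to an adversary who tries to infer it. For some payments the equilibrium is Randomized Response, and for very similar payments one type plays deterministically. They closed by proposing a survey version of the game. They asked which privacy losses make respondents randomize, and which make them answer truthfully when the result is published privately.

We show that a large survey behaves far more uniformly than a single agent. Our question is:

> *If nobody is required to provide differential privacy, and nobody values it for its own sake, does a large survey end up differentially private, and with what $\epsilon$ and $\delta$?*

**Our model.** Each of $n$ agents reports a type to a curator, who publishes an estimate of a sum. As in the continuous-valuation game of [CSV14], an agent has a private value $\rho$ for telling the truth. This may be the value of a coupon, or her benefit from being counted correctly. Her adversary is the one against whom DP is usually explained: she knows every other agent's type. After seeing the estimate, the adversary takes an action $a$ and collects $P(a,t)$ from an agent of type $t$.

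We assume that payments are bounded, that $\rho$ has positive density at zero, and that $\rho$ sometimes exceeds the stakes. For two types, let $\epsilon_+$ and $\epsilon_-$ be the log-likelihood ratios, in favor of types $1$ and $0$ respectively, at which the adversary abandons the action she prefers under the prior. We call $\epsilon^*=\min\{\epsilon_+,\epsilon_-\}$ her *evidence threshold*.

**Our results and paper organization.** Section 2 contains the preliminaries. We then analyze three settings, without assuming that equilibria are symmetric.

1. In Section 3 there are two types and the curator adds no noise. Unless one action is best against both types, *every* equilibrium is $(\epsilon,n^{-\Omega(1)})$-DP on *all* databases, for each fixed $\epsilon>0$. When $\epsilon^*>0$ we determine the number of liars to first order. It is a multiple of $\ln n$ that depends only on $(\epsilon_+,\epsilon_-)$. If the two thresholds are equal, the privacy of a typical database at $\epsilon=\epsilon^*$ is $\delta=n^{-1+o(1)}$.

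2. In Section 4 the payment is a finite matrix with a unique best action at the prior, and the curator chooses any mechanism. With any finite number of types, the optimal error is asymptotically that of the best additive noise that never changes the adversary's action. For a count, this noise is unique and geometric. With equal thresholds, the curator's unconstrained problem is therefore solved by the standard $\epsilon^*$-DP geometric mechanism. Adding this noise *lowers* the mean squared error, from $\Omega(\log n)$ to $O(1)$.

3. In Section 5 there are two types and the payment is a smooth, strongly proper scoring rule. We find the optimal mean squared error, including its constant, and show that the error of every asymptotically optimal mechanism is asymptotically Gaussian. The exact count attains the optimum once its bias is subtracted.

The results share one explanation. A typical agent tolerates a small risk of exposure, but a large population contains agents who are nearly indifferent about telling the truth. A risk $\delta$ turns roughly $n\delta$ of them into liars. Their lies protect everybody, and they are costly to the curator.

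### 1.1 Related Work

The closest work is [CSV14], from which we take the payments and the random valuations. Its single-agent Randomized Response equilibria for the identity and opt-out payments have privacy parameters equal to our $\epsilon^*$. Pai and Roth [PR13] also ask for a model from which values for privacy can be derived. Cummings et al. [CLPR16] study equilibrium responses to a given privacy level. Ananthakrishnan et al. [ADW+24] obtain randomizing buyers, and a seller who benefits from committing to privacy, when individual signals are observed. The idea that garbling encourages truthful answers goes back to Warner [War65] and is studied in equilibrium in [BLL19, CP19]. In our game the agents hide behind one another's lies, and the curator optimizes over all releases of their joint reports.

Work on private surveys [GR11, NOS12, CCK+13, GLRS14, BDS+26] and on choosing $\epsilon$ [HGH+14, AS19] starts from a cost or constraint defined through DP. Bon et al. [BBRR26] derive DP from a game whose sender evaluates privacy by a tail condition, in the worst case over datasets and priors. Our agents maximize expected utility under one prior.

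Optimality of the geometric mechanism *among DP mechanisms* is due to Ghosh, Roughgarden and Sundararajan [GRS09]; see also [GS10, SY22]. Our lower bound has no privacy constraint. Privacy from sums of prescribed random bits is well understood [DKM+06, CSU+19, BBGN19], and Shvets [Shv26] gives a sharp analysis of the Poisson regime. Here the lying probabilities are determined by incentives. We borrow the posterior-variance reduction of [BBGN19], and Section 5 adapts the Cramér–Rao argument and Stein's characterization of the normal law.

## 2 Preliminaries

### 2.1 The Survey Game and Its Equilibrium Concept

Fix types $\{0,\dots,k-1\}$, a prior $D$ with full support, and an injective map $v$ from types to $\mathbb R^d$. For $k=2$ we always take $v(t)=t$. The payment $P(a,t)$ is continuous in $a$ on a compact metric space of actions. We choose the unit of money so that $|P(a,t)-P(a',t)|\le1$. The stages of the game are as follows.

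0. Agent $B_i$ privately draws a type $t_i\sim D$ and a valuation $\rho_i\sim F$. All draws are independent.
1. She reports a type $\hat t_i$, and gains $\rho_i$ if $\hat t_i=t_i$.
2. The curator publishes the output of a commonly known randomized mechanism applied to the reports. The output includes an estimate $Y$ of $S=\sum_i v(t_i)$, and may include anything else.
3. Adversary $A_i$ sees the output and $x=t_{-i}$, which together form her *view*. She chooses an action $a$, and $B_i$ pays her $P(a,t_i)$.

**Assumption 2.1.** Throughout, $F$ is continuous, $F(z)=0$ for $z\le0$, $F(z)/z\to\varphi\in(0,\infty)$ as $z\downarrow0$, and $\beta=1-F(1)>0$.

Any exponential distribution qualifies. The assumption implies $cz\le F(z)\le Cz$ on $[0,1]$. Here and below, $c$ and $C$ are positive constants that depend only on $D,P,F,v$ and on any subscripts.

We use Bayesian Nash equilibrium (BNE). Let $m_i(t,s)$ be the expected payment of $B_i$ when her type is $t$ and she reports $s$. The distribution of the view depends on $s$ but not on $t$. In a BNE, type $t$ lies with probability
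$$F\Big(\max_{s\ne t}\,[m_i(t,t)-m_i(t,s)]\Big)\le 1-\beta. \tag{1}$$
Every report therefore has positive probability, so $A_i$ best-responds almost surely after every report. If there are finitely many outputs, a BNE exists by Kakutani's theorem, applied to the reporting probabilities and the expected payment vectors at each view.

Write $\ell_i=\Pr[\hat t_i\ne t_i]$, and let $\Lambda=\sum_i\ell_i$ be the expected number of liars. The *error* is $W=Y-S$, and $\mathrm{MSE}=\mathbb E\|W\|^2$. Let $\mathrm{OPT}_n$ be the infimum of $\mathrm{MSE}$ over all mechanisms and all their BNEs. Asymptotic statements refer to an arbitrary sequence of BNEs as $n\to\infty$, and are uniform over the agents.

### 2.2 Differential Privacy

A BNE induces a randomized map from true types to the output $O$. Let
$$\delta_{i,x}(\epsilon)=\max_{t,t'}\sup_{U}\Big(\Pr[O\in U\mid t_i=t,\,t_{-i}=x]-e^\epsilon\Pr[O\in U\mid t_i=t',\,t_{-i}=x]\Big).$$
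The BNE is *$(\epsilon,\delta)$-DP* if $\delta_{i,x}(\epsilon)\le\delta$ for all $i$ and $x$, and *$\epsilon$-DP* if this holds with $\delta=0$. As in [CSV14, Section 4.2], the private valuations count as part of the randomness.

### 2.3 Evidence Thresholds

Let $k=2$. An adversary whose view has likelihood ratio $L$ in favor of type $1$ solves
$$\Gamma(L)=\max_a\ \big[D_0P(a,0)+L\,D_1P(a,1)\big].$$
The payment is *nontrivial* if the convex function $\Gamma$ is not affine on $(0,\infty)$. Equivalently, no action is best against both types.

If $\Gamma$ is affine near $1$, let $(e^{-\epsilon_-},e^{\epsilon_+})$ be the largest open interval around $1$ on which it is affine. All actions that are optimal in this interval have the same payment vector, which we call the *default*. We subtract the default from $P$, which changes no incentives. If $\Gamma$ is not affine near $1$, set $\epsilon_+=\epsilon_-=0$. For a nontrivial payment, $\epsilon^*=\min\{\epsilon_+,\epsilon_-\}$ is finite.

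The payments of [CSV14] have the following thresholds.

- Bounded strictly proper scoring rules have $\epsilon^*=0$.
- The identity payment with $D_0>D_1$ has $\epsilon_+=\ln(D_0/D_1)$ and $\epsilon_-=\infty$.
- The opt-out payment has $\epsilon_+=\ln\frac{D_0M_{1,0}}{D_1M_{1,1}}$ and $\epsilon_-=\ln\frac{D_1M_{0,1}}{D_0M_{0,0}}$. The equality that [CSV14] require for Randomized Response says exactly that $\epsilon_+=\epsilon_-$.

Suppose that expected payment vectors $f$ and $f'$ are optimal at $L$ and $L'$ respectively, where $L\le L'$ and $L<\infty$. Put $d_0=f_0-f_0'$ and $d_1=f_1'-f_1$. The two optimality conditions give
$$L\,D_1d_1\le D_0d_0\le L'D_1d_1,\qquad\text{and hence } d_0,d_1\ge0\text{ if }L<L'. \tag{2}$$
When $L'=\infty$, the second inequality is replaced by $d_1\ge0$.

### 2.4 Two Lemmas

Let $Z$ be a sum of independent bits, with mass function $p$ and variance $\sigma^2$. On the union of the supports of $Z$ and $Z+1$, put $r(y)=p(y-1)/p(y)$. Let $p_\theta(y)\propto e^{\theta y}p(y)$ be the tilted distribution, and let $\mu_\theta$ be its mean. Define
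$$K(\theta)=\theta\mu_\theta-\ln\mathbb Ee^{\theta Z},\qquad h(\theta)=\int_0^\theta se^s\,ds=\theta e^\theta-e^\theta+1 .$$
Note that $h(\theta)>h(-\theta)>0$ for $\theta>0$. The following standard estimates are proved in Appendix A.

**Lemma 2.2.**

(a) *The function $r$ increases strictly from $0$ to $\infty$. Every mode $y$ of $p_\theta$ satisfies $r(y)\le e^\theta\le r(y+1)$, $|y-\mu_\theta|\le1$, and $p(y)\ge c_\theta e^{-K(\theta)}/(1+\sigma)$.*

(b) *We have $|\mu_\theta-\mu_0|\ge|\theta|e^{-|\theta|}\sigma^2$ and $h(-|\theta|)\sigma^2\le K(\theta)\le h(|\theta|)\sigma^2$.*

(c) *For $\theta>0$ and $s\in\{0,1\}$, we have $\Pr[r(Z+s)\ge e^\theta]\le e^{2\theta-K(\theta)}$ and $\Pr[r(Z+s)\le e^{-\theta}]\le e^{2\theta-K(-\theta)}$.*

(d) *The total variation distance between $Z$ and $Z+1$ is at most $C/\sigma$.*

The second lemma says that no mechanism can undo the lies. For a random vector, $\operatorname{Var}$ denotes the sum of the coordinate variances.

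**Lemma 2.3.** *In every BNE of every mechanism, $\mathrm{MSE}\ge\sum_i\mathbb E\operatorname{Var}(v(t_i)\mid\hat t_i)\ge c\Lambda$.*

*Proof.* Given the reports, the types are independent of one another and of $Y$. This gives the first inequality. Since $v$ is injective,
$$\operatorname{Var}(v(t_i)\mid\hat t_i=s)\ge c\Pr[t_i=s\mid \hat t_i=s]\,\Pr[t_i\ne s\mid\hat t_i=s].$$
The first probability is at least $\beta D_s$ by (1). Average over $s$ and sum over $i$. ∎

## 3 The Survey Game with an Exact Count

In this section $k=2$, the payment is nontrivial, and the curator publishes only $Y=\sum_i\hat t_i$. If everyone were truthful, each adversary would learn her target's type by subtraction.

**Theorem 3.1.** *Every sequence of BNEs satisfies $\Omega(\log n)\le\Lambda\le O(n^{2/3})$. Moreover, for each fixed $\epsilon>0$:*

1. *If $\epsilon^*=0$, the BNE is $(\epsilon,n^{-\omega(1)})$-DP.*
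2. *If $\epsilon^*>0$, the BNE is $(\epsilon,n^{-\gamma(\epsilon)+o(1)})$-DP, where*
$$\gamma(\epsilon)=\frac{h(-\epsilon)}{(\epsilon^*)^2\,e^{\epsilon^*}\cosh\epsilon^*}>0 .$$

*In particular, if $0<\epsilon^*\le1/4$, the BNE is $(2\epsilon^*,o(1/n))$-DP.*

For a positive threshold, we can also identify the equilibrium noise.

**Theorem 3.2.** *Let $\epsilon^*>0$. There are $\lambda_0,\lambda_1>0$, depending only on $(\epsilon_+,\epsilon_-)$, such that in every sequence of BNEs the expected number of liars of type $t$ is $(\lambda_t+o(1))\ln n$. The function $I(\theta)=\lambda_0h(\theta)+\lambda_1h(-\theta)$ satisfies*
$$\min\{I(\epsilon_+),I(-\epsilon_-)\}=1 .$$
*For each fixed $\epsilon>0$ and each $i$, with probability $1-n^{-\omega(1)}$ over $x$,*
$$\delta_{i,x}(\epsilon)=n^{-\min\{I(\epsilon),\,I(-\epsilon)\}+o(1)} .$$

The function $I$ increases strictly as $\theta$ moves away from zero. So for fixed $\epsilon<\epsilon^*$ and large $n$, no BNE is $(\epsilon,1/n)$-DP.

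### 3.1 The Game and Its Analysis

Let $u_{i,t}$ be the probability that $B_i$ lies when her type is $t$. We fix $i$ and omit it where possible. Given $x$, the sum $Z$ of the other reports is a sum of independent bits. We use the notation of Section 2.4 for it, writing $\sigma_x$ and $K_x$ to show the dependence on $x$.

As a function of the random $x$, the variance $\sigma_x^2=\sum_{j\ne i}u_{j,x_j}(1-u_{j,x_j})$ is a sum of independent terms in $[0,1]$. Its mean lies in $[\beta(\Lambda-1),\Lambda]$. A Chernoff bound gives $\Pr[\sigma_x^2<\beta\Lambda/4]\le Ce^{-c\Lambda}$. By Lemma 2.2(b,c), for every $\theta>0$,
$$\Pr_{x,Z}\big[\,|\ln r(Z)|\ge\theta\ \text{ or }\ |\ln r(Z+1)|\ge\theta\,\big]\le C_\theta e^{-c_\theta\Lambda}. \tag{3}$$

Given $x$ and either type of $B_i$, the law of $Y$ is a mixture of the laws of $Z$ and $Z+1$. Any two such mixtures agree within a factor of $e^\epsilon$ wherever $|\ln r|<\epsilon$. Hence, for every $x$,
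$$\delta_{i,x}(\epsilon)\le e^{2\epsilon}\big(e^{-K_x(\epsilon)}+e^{-K_x(-\epsilon)}\big)\le2\exp\big(2\epsilon-h(-\epsilon)\sigma_x^2\big). \tag{4}$$

Let $f(y)=(f_0(y),f_1(y))$ be the expected payment vector that $A_i$ chooses at the view $(x,y)$. Put $d_0(y)=f_0(y)-f_0(y+1)$ and $d_1(y)=f_1(y+1)-f_1(y)$. Type $t$ saves $b_t=\mathbb E_{x,Z}[d_t(Z)]$ by lying, so $u_t=F(b_t)$. The adversary's likelihood ratio is
$$L(y)=\frac{(1-u_1)r(y)+u_1}{u_0r(y)+1-u_0}.$$
If $u_0+u_1<1$, then $L(y)$ is strictly increasing and lies between $1$ and $r(y)$. In that case (2) applies to $f(y)$ and $f(y+1)$, and $d_t(y)\ge0$.

The next lemma shows that *both* types have a reason to lie, whatever the payment. This is what will give privacy on every database.

**Lemma 3.3.** *Suppose that $\Gamma$ is not affine on $(e^{\theta_1},e^{\theta_2})$. There is a constant $c=c_{\theta_1,\theta_2}>0$ such that $u_0,u_1\le c$ implies*
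$$\min\{b_0,b_1\}\ge c\;\mathbb E_x\left[\frac{\exp(-\max\{K_x(\theta_1),K_x(\theta_2)\})}{1+\sigma_x}\right].$$

*Proof.* Choose points $L_1<L_2$ in the interval at which $\Gamma$ is differentiable and $\Gamma'(L_1)<\Gamma'(L_2)$. The optimal payment vectors at these points differ by a positive constant in coordinate $1$. By (2), they also differ by a positive constant in coordinate $0$.

Let $y_1\le y_2$ be modes of $p_{\theta_1}$ and $p_{\theta_2}$. For small enough $u_0$ and $u_1$, Lemma 2.2(a) gives $L(y_1)<L_1$ and $L(y_2+1)>L_2$. The monotonicity in (2) then gives $\sum_{y=y_1}^{y_2}d_t(y)\ge c$ for both $t$. Since $p$ is unimodal, $p(y)\ge\min\{p(y_1),p(y_2)\}$ on this range. All other terms of $b_t$ are nonnegative, so Lemma 2.2(a) finishes the proof. ∎

### 3.2 Proof of Theorem 3.1: The Number of Liars, and the Case $\epsilon^*=0$

Fix $\theta>\epsilon^*$, so that $\Gamma$ is not affine on $(e^{-\theta},e^\theta)$. We claim that
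$$\liminf_{n\to\infty}\frac{\Lambda}{\ln n}\ge\frac1{2h(\theta)}. \tag{5}$$
Otherwise $\Lambda\le A\ln n$ for infinitely many $n$, with $2h(\theta)A<1$. All but $O(\log n)$ agents then satisfy the hypothesis of Lemma 3.3. By Markov's inequality, $\sigma_x^2\le2\Lambda$ with probability at least $1/2$, and on this event $K_x(\pm\theta)\le2h(\theta)A\ln n$. Each of these agents therefore lies with probability at least $n^{-2h(\theta)A-o(1)}$. This makes $\Lambda$ polynomial in $n$, a contradiction.

By Lemma 2.2(d) and the Chernoff bound on $\sigma_x^2$, we have $|b_t|\le C/\sqrt\Lambda$. Thus all the $b_t$ and $u_t$ tend to zero uniformly. Summing over the agents gives $\Lambda\le Cn/\sqrt\Lambda$, so $\Lambda=O(n^{2/3})$. From now on we may use
$$u_0+u_1<1,\qquad u_t=(\varphi+o(1))\,b_t,\qquad \min_x\sigma_x^2\ge(1-o(1))\sum_{j\ne i}\min\{u_{j,0},u_{j,1}\}. \tag{6}$$

Suppose that $\epsilon^*=0$. Then (5) gives $\Lambda=\omega(\log n)$. For each fixed $\theta>0$, (2) and (3) imply $D_0b_0\le e^\theta D_1b_1+n^{-\omega(1)}$, and the same holds with the types exchanged. Sum over the agents, let $\theta\downarrow0$, and use (6) to get
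$$\min_x\sigma_x^2\ge(1/2-o(1))\Lambda. \tag{7}$$
Together with (4), this proves part 1. We prove part 2 after Theorem 3.2.

### 3.3 Proof of Theorem 3.2: Characterizing the BNEs

Let $\epsilon^*>0$. The adversary plays the default whenever $|\ln r(Y)|<\epsilon^*$, so (3) gives $u_t\le Ce^{-c\Lambda}$. Together with (5), this shows that $\Lambda=\Theta(\log n)$ and that $u_{j,t}\le n^{-c}$ for all $j$ and $t$ when $n$ is large.

Pass to a subsequence on which $D_t\sum_ju_{j,t}/\ln n\to\lambda_t$ for both $t$, and define $I$ from these limits. Then $\lambda_0+\lambda_1>0$. We will show that the limits do not depend on the subsequence.

**The noise on a typical database.** The function $K$ is additive over independent bits. As $u\to0$, a bit of mean $u$ contributes $(1+o(1))uh(\theta)$, and a bit of mean $1-u$ contributes $(1+o(1))uh(-\theta)$. We have $\sum_ju_{j,t}^2=O(n^{-c}\log n)$. By Hoeffding's inequality, $\sum_{j\ne i:\,x_j=t}u_{j,t}$ is therefore within $1$ of its mean, except with probability $n^{-\omega(1)}$. Outside this exceptional event, for each fixed $\theta$,
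$$K_x(\theta)=(I(\theta)+o(1))\ln n,\qquad\sigma_x^2=O(\log n). \tag{8}$$

**The total amount of lying.** Put $I_\pm=I(\pm\epsilon_\pm)$, with $I_\pm=\infty$ if $\epsilon_\pm=\infty$. Apply Lemma 3.3 with $(\theta_1,\theta_2)=(0,\epsilon_++\eta)$ and $(-\epsilon_--\eta,0)$, whenever the threshold is finite, and let $\eta\downarrow0$. This gives
$$b_t\ge n^{-\min\{I_+,I_-\}-o(1)}.$$
In particular $u_0,u_1>0$, so $0<L(y)<\infty$.

Split $f=f^++f^-$, where $f^+(y)=f(y)\mathbf 1[L(y)\ge1]$, and split $b_t=b_t^++b_t^-$ accordingly. If $\epsilon_+=\infty$, then $f^+=0$. Otherwise $f^+(y)$ is optimal both at $\max\{L(y),1\}$ and at $\max\{L(y),e^{\epsilon_+}\}$, and it vanishes unless $r(y)\ge e^{\epsilon_+}$. The symmetric statements hold for $f^-$. By (2), (8) and Lemma 2.2(c),
$$0\le b_t^\pm\le n^{-I_\pm+o(1)}. \tag{9}$$
Every agent therefore lies with probability $n^{-\min\{I_+,I_-\}+o(1)}$. Since $\Lambda=n^{o(1)}$, we conclude that $\min\{I_+,I_-\}=1$.

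**The division of the lies between the types.** Suppose that $\epsilon_+<\infty$, and fix $\eta>0$. The event $r(Z+1)\ge e^{\epsilon_++\eta}$ has probability $o(1/n)$, because $I(\epsilon_++\eta)>I_+\ge1$. Applying (2) to consecutive values of $f^+$ gives
$$e^{\epsilon_+}D_1b_1^+\le D_0b_0^+\le e^{\epsilon_++\eta}D_1b_1^++o(1/n). \tag{10}$$
Symmetrically, if $\epsilon_-<\infty$,
$$e^{\epsilon_-}D_0b_0^-\le D_1b_1^-\le e^{\epsilon_-+\eta}D_0b_0^-+o(1/n). \tag{11}$$
Along a further subsequence, define
$$z_+=\lim\frac{\varphi\sum_jD_1b_{j,1}^+}{\ln n},\qquad z_-=\lim\frac{\varphi\sum_jD_0b_{j,0}^-}{\ln n}.$$
By (6) and (9)–(11),
$$\lambda_0=e^{\epsilon_+}z_++z_-,\quad\lambda_1=z_++e^{\epsilon_-}z_-,\quad z_\pm\ge0,\quad I_\pm\ge1,\quad z_\pm=0\text{ if }I_\pm>1. \tag{12}$$
Terms that belong to an infinite threshold are omitted. It follows that both $\lambda_0$ and $\lambda_1$ are positive.

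**Uniqueness.** If one threshold is infinite, its $z$ vanishes, and $\min\{I_+,I_-\}=1$ determines the other. Otherwise $(I_+,I_-)^{\mathsf T}=H(z_+,z_-)^{\mathsf T}$, where
$$H=\begin{pmatrix}h(\epsilon_+)&h(-\epsilon_+)\\h(-\epsilon_-)&h(\epsilon_-)\end{pmatrix}\begin{pmatrix}e^{\epsilon_+}&1\\1&e^{\epsilon_-}\end{pmatrix}$$
has positive entries and positive determinant. The difference $\Delta$ of two solutions of (12) satisfies $\Delta_j(H\Delta)_j\le0$ for $j=1,2$. That is,
$$H_{11}\Delta_1^2\le-H_{12}\Delta_1\Delta_2,\qquad H_{22}\Delta_2^2\le-H_{21}\Delta_1\Delta_2 .$$
Multiplying these and using $\det H>0$ gives $\Delta_1\Delta_2=0$, and hence $\Delta=0$. So $z_\pm$ and $\lambda_t$ depend only on the thresholds, and the whole sequence converges.

**The privacy profile.** The upper bound on $\delta_{i,x}(\epsilon)$ follows from (4) and (8). For the lower bound, let $\theta>\epsilon$ and let $y$ be a mode of $p_\theta$. Then $p(y+1)\le e^{-\theta}p(y)$, and the single output $y+1$ shows that
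$$\delta_{i,x}(\epsilon)\ge p(y)\big(1-u_1-e^\epsilon u_0-e^{\epsilon-\theta}\big)\ge n^{-I(\theta)-o(1)}$$
whenever (8) holds. Let $\theta\downarrow\epsilon$, and argue symmetrically in the other direction. ∎

When $\epsilon_+=\epsilon_-$, the solution of (12) is $\lambda_0=\lambda_1=1/(h(\epsilon^*)+h(-\epsilon^*))$. For small $\epsilon^*$, the lies therefore have variance about $2\ln n/(\epsilon^*)^2$. To leading order, this is the textbook variance of the Gaussian mechanism for $\epsilon=\epsilon^*$ and $\delta=1/n$.

### 3.4 Proof of Theorem 3.1: The Case $\epsilon^*>0$

By (10) and (11), each agent has $\min\{b_0,b_1\}\ge D_1b_1^++D_0b_0^-$. So (6) gives
$$\min_x\sigma_x^2\ge(z_++z_--o(1))\ln n.$$

Assume by symmetry that $\epsilon^*=\epsilon_+$. We claim that $\lambda_0\ge\lambda_1$. If $z_-=0$, this follows from (12). Otherwise $I(\epsilon^*)\ge1=I(-\epsilon_-)\ge I(-\epsilon^*)$, and the claim follows from
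$$I(\epsilon^*)-I(-\epsilon^*)=(\lambda_0-\lambda_1)\big(h(\epsilon^*)-h(-\epsilon^*)\big).$$
Now $h(\theta)+h(-\theta)=\int_0^\theta2s\cosh s\,ds\le\theta^2\cosh\theta$. Therefore
$$1\le I(\epsilon^*)\le\lambda_0(\epsilon^*)^2\cosh\epsilon^*\le(z_++z_-)\,e^{\epsilon^*}(\epsilon^*)^2\cosh\epsilon^* .$$
Substituting into (4) proves part 2.

Finally, Jensen's inequality gives $h(-\theta)=\int_0^\theta se^{-s}\,ds\ge\frac{\theta^2}2e^{-2\theta/3}$. For $\epsilon^*\le1/4$ it follows that $\gamma(2\epsilon^*)\ge2e^{-7\epsilon^*/3}/\cosh\epsilon^*>1.08$. ∎

## 4 The Survey Game with Matrix Payments

We now let the curator choose the mechanism, and we allow any $k$. In this section there are finitely many actions, and one action $\bot$ is uniquely best under the prior. We normalize $P(\bot,\cdot)=0$. Then $|P|\le1$, and there is $\zeta>0$ with $\sum_tD_tP(a,t)\le-\zeta$ for all $a\ne\bot$. We say that an adversary *acts* if she does not play $\bot$.

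Let $\mathcal Q$ be the set of nonzero likelihood vectors $(L_t)\in[0,\infty)^k$ at which $\bot$ is optimal, and put
$$\bar\epsilon=\sup_{L\in\mathcal Q}\ \ln\frac{\max_tL_t}{\min_tL_t}.$$
By compactness, $\bar\epsilon$ is finite exactly when the adversary strictly prefers to act whenever she can rule out a type. For $k=2$ it equals $\max\{\epsilon_+,\epsilon_-\}$.

Call a probability measure $\nu$ on $\mathbb R^d$ *safe* if
$$\sum_tD_tP(a,t)\,\nu(U-v(t))\le0\quad\text{for all actions $a$ and Borel sets $U$.}$$
The *additive mechanism* with noise $\nu$ publishes $\sum_iv(\hat t_i)$ plus an independent draw from $\nu$. Safety says that its likelihood vector is almost surely in $\mathcal Q$. Such a mechanism is $\bar\epsilon$-DP, and it has a BNE in which everyone is truthful and nobody acts. Let
$$V=\inf\Big\{\int\|z\|^2\,d\nu(z):\ \nu\text{ is safe}\Big\}.$$

**Theorem 4.1.** *For a finite payment matrix with a unique best action at the prior, $\mathrm{OPT}_n\to V<\infty$. More precisely:*

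1. *Along any sequence of mechanisms and BNEs with bounded MSE, every weak limit of the law of $W$ is safe.*
2. *There are safe laws with second moment arbitrarily close to $V$ whose additive mechanisms have only truthful BNEs, for every $n$.*
3. *If $\bar\epsilon<\infty$, every BNE of every mechanism satisfies*
$$\frac1n\sum_i\mathbb E_x\,\delta_{i,x}(\bar\epsilon)\le C\cdot\frac{\mathrm{MSE}}n .$$

**Theorem 4.2.** *Suppose in addition that $k=2$. Let $G_+$ and $G_-$ be independent, with $\Pr[G_\pm=j]=(1-q_\pm)q_\pm^j$ for $j\ge0$, where $q_\pm=e^{-\epsilon_\pm}$. Then*
$$\lim_{n\to\infty}\mathrm{OPT}_n=\frac{q_+}{(1-q_+)^2}+\frac{q_-}{(1-q_-)^2}.$$
*Along every sequence of mechanisms and BNEs whose MSE tends to this limit, $W$ converges in distribution to $G_+-G_--\mathbb E[G_+-G_-]$. The additive mechanism with this noise attains the limit in its truthful BNE. If $\epsilon_+=\epsilon_-<\infty$, it is the $\epsilon^*$-DP geometric mechanism.*

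If exactly one threshold is infinite, the optimal noise is one-sided. It bounds the likelihood ratio only in the direction that matters to the adversary.

### 4.1 Proof of Theorem 4.1: Exposure Causes Lying

Let $\alpha_i=\max_s\Pr[A_i\text{ acts}\mid\hat t_i=s]$.

**Lemma 4.3.** *In every BNE of every mechanism, $\sum_tD_tm_i(t,t)\ge0$ and $\alpha_i\le C\ell_i$. If $\bar\epsilon<\infty$, then also $\mathbb E_x\delta_{i,x}(\bar\epsilon)\le k\alpha_i$.*

*Proof.* The adversary can guarantee zero, so her equilibrium payoff is nonnegative. Type $t$ uses a report $s$ only if $m_i(t,s)\le m_i(t,t)$. These two facts give the first inequality.

For the report $s$ that attains $\alpha_i$, we have $\sum_tD_tm_i(t,s)\le-\zeta\alpha_i$. Hence some type has $m_i(t,t)-m_i(t,s)\ge\zeta\alpha_i$. By (1), $\ell_i\ge D_tF(\zeta\alpha_i)\ge c\alpha_i$.

Finally, the adversary acts at almost every view whose likelihood vector is outside $\mathcal Q$. At the other views, all likelihoods agree within a factor of $e^{\bar\epsilon}$. So $\delta_{i,x}(\bar\epsilon)\le\sum_t\Pr[A_i\text{ acts}\mid t_i=t,\,t_{-i}=x]$. Average over $x$. ∎

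*Proof of Theorem 4.1.* Part 3 follows from Lemmas 4.3 and 2.3.

For part 1, fix an action $a$ and a continuous function $\chi:\mathbb R^d\to[0,1]$. Adversary $A_i$ can compute $Y-\sum_{j\ne i}v(t_j)=W+v(t_i)$. She could therefore play $a$ with probability $\chi(W+v(t_i))$, and $\bot$ otherwise. This earns no more than her equilibrium payoff, which is at most $\alpha_i$. Let $N_t$ be the number of agents of type $t$. Averaging over $i$ gives
$$\sum_tP(a,t)\,\mathbb E\Big[\frac{N_t}n\,\chi(W+v(t))\Big]\le\frac1n\sum_i\alpha_i\le C\cdot\frac{\mathrm{MSE}}n .$$
Since $\mathbb E|N_t/n-D_t|\le n^{-1/2}$, every weak limit $\nu$ satisfies $\sum_tD_tP(a,t)\int\chi(z+v(t))\,d\nu(z)\le0$. This holds for all $\chi$, so $\nu$ is safe. A bounded MSE makes the laws tight, and the second moment is lower semicontinuous. Hence $\liminf\mathrm{OPT}_n\ge V$.

For part 2, choose $\epsilon_0>0$ with $e^{\epsilon_0}-1\le\zeta/2$. Let $\nu_0$ be the law of $\sum_tR_tv(t)$, where the $R_t$ are independent integers with $\Pr[R_t=j]\propto e^{-\epsilon_0|j|}$. For any law $\nu$, a shift by $v(t)$ changes the convolution $\tilde\nu=\nu*\nu_0$ by a factor of at most $e^{\pm\epsilon_0}$. Thus, for $a\ne\bot$,
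$$\sum_tD_tP(a,t)\,\tilde\nu(U-v(t))\le-\tfrac\zeta2\,\tilde\nu(U).$$
In particular, $\nu_0$ is safe and $V<\infty$.

Now take a safe $\nu$ with second moment close to $V$, and put $\nu'=(1-\eta)\nu+\eta\tilde\nu$ for a small $\eta>0$. The second moment of $\nu'$ is also close to $V$. For $a\ne\bot$,
$$\sum_tD_tP(a,t)\,\nu'(U-v(t))\le-\tfrac{\eta\zeta}2\,\tilde\nu(U).$$
Moreover, each shift $\nu'(\cdot-v(t))$ is absolutely continuous with respect to $\tilde\nu$, because $\nu_0(\{0\})>0$. Both properties survive when $\nu'$ and $\tilde\nu$ are convolved with the law of $\sum_{j\ne i}v(\hat t_j)$ given $x$.

Consequently, in the additive mechanism with noise $\nu'$, we have $\sum_tD_tm_i(t,t)<0$ unless $A_i$ plays $\bot$ almost surely after every report. By Lemma 4.3, she does so in every BNE. All agents are then truthful, and the MSE is the second moment of $\nu'$. This proves part 2 and shows that $\mathrm{OPT}_n\le V$. ∎

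### 4.2 Proof of Theorem 4.2: Uniqueness of the Optimal Noise

Put $g_\pm=\mathbb EG_\pm=q_\pm/(1-q_\pm)$, and let
$$V_0=\operatorname{Var}(G_+-G_-)=g_+(1+g_+)+g_-(1+g_-).$$
This is the claimed limit. A law $\nu$ is safe exactly when
$$\nu(U)\ge q_+\,\nu(U-1)\quad\text{and}\quad\nu(U)\ge q_-\,\nu(U+1)\qquad\text{for all }U. \tag{13}$$
The mass of $G_+-G_-$ at $j$ is proportional to $q_+^j$ for $j\ge0$, and to $q_-^{-j}$ for $j\le0$. So all its translates are safe.

Let $\nu$ be safe, and condition on the coset $z+\mathbb Z$, where $z\in[z_0-\frac12,z_0+\frac12)$ and $z_0=g_--g_+$. By (13), for almost every $z$, the conditional masses $a_j$ at the points $z+j$ satisfy $a_j\ge q_+a_{j-1}$ and $a_j\ge q_-a_{j+1}$. For $j\ge0$, telescoping gives
$$a_j=a_0q_+^j+\sum_{l=1}^j(a_l-q_+a_{l-1})\,q_+^{j-l},$$
and the symmetric identity holds for $j\le0$. All coefficients are nonnegative. The conditional law is therefore a mixture of the laws of
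$$z+G_+-G_-,\qquad z+l+G_+\quad(l\ge1),\qquad z-l-G_-\quad(l\ge1).$$
The first has second moment $V_0+(z-z_0)^2$. A law of the second kind has mean at least $g_-+\frac12$, so its second moment is at least
$$(g_-+\tfrac12)^2+g_+(1+g_+)=V_0+\tfrac14 .$$
The same bound holds for the third kind. Thus $V=V_0$, and the only safe law that attains it is the law of $z_0+G_+-G_-$. The convergence claim follows from tightness, lower semicontinuity and Theorem 4.1. ∎

The nearly indifferent agents are essential to this theorem. Suppose instead that $\rho\ge\rho_0$ always, where $0<\rho_0<1$. The curator could publish the exact count with probability $\rho_0$, use the optimal noise otherwise, and announce which she did. Truthfulness would remain a BNE, with MSE $(1-\rho_0)V$.

### 4.3 Exact Histograms

With any number of types, few agents lie even when the curator adds no noise. The privacy guarantee here is an average over agents and databases, which is weaker than the guarantee of Theorem 3.1.

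**Theorem 4.4.** *For the payments of this section, if the curator publishes the exact histogram of the reports, every BNE has $\Lambda=O(\log n)$. If $\bar\epsilon<\infty$, then also $\frac1n\sum_i\mathbb E_x\delta_{i,x}(\bar\epsilon)=O((\log n)/n)$.*

*Proof.* Let $R_j(t,s)=\Pr[\hat t_j=s\mid t_j=t]$. Choose $t\ne s$ to maximize $\Lambda'=D_t\sum_jR_j(t,s)$, so that $\Lambda\le k^2\Lambda'$.

Fix $i$. Condition on $x$, on the set $\mathcal J$ of other agents who have type $t$ and report $t$ or $s$, and on all reports outside $\mathcal J\cup\{i\}$. Let $Z$ count the reports of $s$ in $\mathcal J$. It is a sum of independent bits with means $R_j(t,s)/(R_j(t,s)+R_j(t,t))\le1-\beta$. The view is one fixed function, applied to $Z$ if $B_i$ reports $t$ and to $Z+1$ if she reports $s$.

The conditional variance of $Z$ is a sum of independent terms in $[0,1]$, with mean at least $\beta(\Lambda'-1)$. So (3) holds with $\Lambda'$ in place of $\Lambda$. Wherever $|\ln r(y)|<\theta$, we have $|p(y)-p(y-1)|\le(e^\theta-1)p(y)$. Payments vanish unless $A_i$ acts, and therefore
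$$m_i(t,t)-m_i(t,s)\le(e^\theta-1)\alpha_i+C_\theta e^{-c_\theta\Lambda'} .$$
Now $R_i(t,s)\le F(m_i(t,t)-m_i(t,s))$. Summing over $i$ and using Lemma 4.3 gives
$$\Lambda'\le Ck^2(e^\theta-1)\Lambda'+C_\theta\,n\,e^{-c_\theta\Lambda'},$$
where $C$ does not depend on $\theta$. Choose $\theta$ so that the first term is at most $\Lambda'/2$. Then $\Lambda'=O(\log n)$. The privacy bound follows from Lemma 4.3. ∎

## 5 The Survey Game with Scoring Rule Payments

Let $k=2$. The adversary now reports a probability $a\in[0,1]$ and is paid by the proper scoring rule
$$P(a,0)=g(a)-ag'(a),\qquad P(a,1)=g(a)+(1-a)g'(a).$$
We assume that the rule is *smooth and strongly proper*: $g\in C^2[0,1]$ and $g''>0$ on $[0,1]$. The quadratic and spherical rules qualify after scaling. The unbounded logarithmic rule does not. Here $\epsilon^*=0$. Put
$$s_n=D_0D_1\sqrt{2\varphi\,g''(D_1)\,n}.$$

**Theorem 5.1.** *For such a scoring rule, $\mathrm{OPT}_n=(1+o(1))s_n$. Moreover:*

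1. *Along every sequence of mechanisms and BNEs with $\mathrm{MSE}=(1+o(1))s_n$, the normalized error $W/\sqrt{s_n}$ converges in distribution to $\mathcal N(0,1)$.*
2. *In every sequence of BNEs of the exact count, both $\Lambda$ and $\operatorname{Var}W$ are $(1+o(1))s_n$. For large $n$, these BNEs are $\big(\epsilon,\,2e^{2\epsilon-h(-\epsilon)s_n/3}\big)$-DP for all $\epsilon>0$.*

At $\delta=n^{-2}$, for example, part 2 gives $\epsilon=O(n^{-1/4}\sqrt{\log n})$.

*Proof.* **Lying in terms of leakage.** Consider any mechanism and any BNE. The adversary $A_i$ reports her posterior probability $\xi_i$ of type $1$. Put $X_i=(\xi_i-D_1)/(D_0D_1)$. As before, let $b_t$ be the saving from lying and let $u_t=F(b_t)$.

Let $Q_s$ be the law of the view given the report $s$. The difference between the laws of the view given types $1$ and $0$ is $(1-u_0-u_1)(Q_1-Q_0)$. By Bayes' rule, it has density $X_i$ with respect to the unconditional law of the view. Hence
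$$(1-u_0-u_1)\,b_1=\mathbb E[X_iP(\xi_i,1)],\qquad(1-u_0-u_1)\,b_0=-\mathbb E[X_iP(\xi_i,0)].$$
Both right-hand sides are nonnegative, since $\mathbb EX_i=0$, $P(\cdot,1)$ increases and $P(\cdot,0)$ decreases.

Let $\psi(a)=D_1P(a,1)-D_0P(a,0)$. Then $\psi'(a)=(D_1(1-a)+D_0a)g''(a)>0$, and $\psi'(D_1)=2D_0D_1g''(D_1)$. Define
$$J_i=\mathbb E\left[X_i\cdot\frac{\psi(\xi_i)-\psi(D_1)}{D_0D_1\,\psi'(D_1)}\right].$$
The integrand lies between $cX_i^2$ and $CX_i^2$, and it is $(1+o(1))X_i^2$ as $X_i\to0$. Adding the two identities with weights $D_1$ and $D_0$ gives $(1-u_0-u_1)(D_0b_0+D_1b_1)=2(D_0D_1)^2g''(D_1)J_i$. By Assumption 2.1,
$$\ell_i=(1+o(1))\,\frac{s_n^2J_i}n\qquad\text{uniformly as }\ell_i\to0. \tag{14}$$

**The lower bound and the Gaussian limit.** Suppose that $\mathrm{MSE}/s_n\to A<\infty$ along a subsequence. Call $i$ *good* if $\ell_i\le n^{-1/4}$. By Lemma 2.3, all but $O(n^{3/4})$ agents are good. A good agent has $\mathbb E\operatorname{Var}(t_i\mid\hat t_i)=(1-o(1))\ell_i$. Let $\bar J$ be the average of $J_i$ over the good agents. Lemma 2.3 and (14) give
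$$\bar J\le(A+o(1))/s_n .$$

Put $\tau=\sqrt{s_n}=\Theta(n^{1/4})$ and $T=W/\tau$. Let $\chi$ be smooth and compactly supported. The view of $A_i$ determines $W+t_i$, so
$$\mathbb E\Big[\frac{t_i-D_1}{D_0D_1}\,\chi(T+t_i/\tau)\Big]=\mathbb E\big[X_i\,\chi(T+t_i/\tau)\big].$$
Average this identity over the good agents. The fraction of them who have type $1$ differs from $D_1$ by $O(n^{-1/2})$ in expected absolute value. So the left side becomes
$$\mathbb E[\chi(T+1/\tau)-\chi(T)]+O(n^{-1/2})=\mathbb E\chi'(T)/\tau+O(n^{-1/2}).$$
On the right side, fix $\eta>0$. The event $|X_i|>\eta$ contributes $O(\bar J/\eta)=O(n^{-1/2}/\eta)$. By Cauchy–Schwarz, the rest is at most
$$(1+\eta')\sqrt{\bar J}\,\big(\mathbb E\chi(T)^2+o(1)\big)^{1/2}$$
in absolute value, where $\eta'\to0$ as $\eta\to0$.

Multiply by $\tau$, pass to a weak limit $T_\infty$ of $T$, and let $\eta\downarrow0$. We obtain
$$\big(\mathbb E\chi'(T_\infty)\big)^2\le A\,\mathbb E\chi(T_\infty)^2,\qquad\mathbb ET_\infty^2\le A. \tag{15}$$
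By smooth truncation and dominated convergence, (15) also holds for the functions $z\mapsto z+a\chi(z)$ with $a\in\mathbb R$. Taking $a=0$ gives $1\le A^2$. Hence $\mathrm{OPT}_n\ge(1-o(1))s_n$.

If $A=1$, equality holds at $a=0$, so the terms linear in $a$ must agree. That is, $\mathbb E\chi'(T_\infty)=\mathbb E[T_\infty\chi(T_\infty)]$ for all $\chi$. The law $\nu$ of $T_\infty$ thus solves $\nu'=-z\nu$ in the sense of distributions, and so it is standard normal. This proves part 1.

**The exact count.** By Section 3.2, $\Lambda=\omega(\log n)$ and $\max_i\ell_i\to0$. Subtracting the constant $\mathbb EW$ from the published count preserves the BNE, once the adversaries' strategies are relabeled. The lower bound therefore gives
$$(1-o(1))s_n\le\operatorname{Var}W=\sum_i\operatorname{Var}(\hat t_i-t_i)\le\Lambda .$$

For the reverse inequality, fix $i$ and a small $\eta>0$. By a Chernoff bound and (3), except with probability $n^{-\omega(1)}$ we have $\sigma_x^2\ge(1-\eta)\Lambda$ and $|\theta|\le\eta$, where $\theta=\ln r(Y)$. On this event $Y$ is a mode of $p_\theta$, so Lemma 2.2(a,b) gives
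$$|\theta|\le e^\eta\,(|Z-\mu_0|+2)/\sigma_x^2 .$$
Also, $X_i=(L(Y)-1)/(D_0+D_1L(Y))$, and $L(Y)$ lies between $1$ and $e^\theta$. Hence $|X_i|\le(1+O(\eta))|\theta|$. Given $x$, we have $\mathbb E(|Z-\mu_0|+2)^2\le(\sigma_x+2)^2$. Letting $n\to\infty$ and then $\eta\downarrow0$ yields $J_i\le(1+o(1))/\Lambda$.

Summing (14) now gives $\Lambda\le(1+o(1))s_n^2/\Lambda$. This proves the asymptotics of $\Lambda$, $\operatorname{Var}W$ and $\mathrm{OPT}_n$. The privacy claim follows from (4) and (7). ∎

## 6 Conclusions and Future Directions

Within our model, both survey questions of [CSV14] have general answers. When a binary count is published exactly, every bounded nontrivial payment makes both types lie with small positive probability, and these lies make the count differentially private. When the payment is a finite matrix with equal, finite, positive thresholds, the $\epsilon^*$-DP geometric mechanism sustains truthful reporting, and no mechanism is asymptotically more accurate. In this setting $\epsilon$ is the evidence that an adversary needs in order to act, and $\delta\approx1/n$ is the risk at which only a few respondents still find lying worthwhile.

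The results rely on a fully informed adversary, secret valuations and independent types. It would be interesting to know how the equilibrium changes as the adversary's knowledge decreases, since her uncertainty about other agents can then replace their lies. For exact histograms with more than two types we proved only an average-case guarantee, and we do not know which payments give a worst-case one. Finally, our curator estimates one sum of fixed dimension. If she must answer a growing number of queries, does her optimal equilibrium error follow the composition rates of differential privacy?

## References

- [ADW+24] N. Ananthakrishnan, T. Ding, M. Werner, S. P. Karimireddy, M. I. Jordan. Privacy can arise endogenously in an economic system with learning agents. arXiv:2404.10767.
- [AS19] J. Abowd, I. Schmutte. An economic analysis of privacy protection and statistical accuracy as social choices. *American Economic Review*, 2019.
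- [BBGN19] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.
- [BBRR26] J. Bon, J. Bailie, J. Rousseau, C. Robert. Persuasive privacy. ICML 2026; arXiv:2601.22945.
- [BDS+26] R. Bassily, K. Donahue, D. Sen, A. Zhao, J. Ziani. Data sharing with endogenous choices over differential privacy levels. arXiv:2602.09357.
- [BLL19] A. Blume, E. Lai, W. Lim. Eliciting private information with noise: the case of randomized response. *Games and Economic Behavior*, 2019.
- [CCK+13] Y. Chen, S. Chong, I. Kash, T. Moran, S. Vadhan. Truthful mechanisms for agents that value privacy. EC 2013.
- [CLPR16] R. Cummings, K. Ligett, M. Pai, A. Roth. The strange case of privacy in equilibrium models. EC 2016.
- [CP19] S. Chassang, G. Padró i Miquel. Crime, intimidation, and whistleblowing. *Review of Economic Studies*, 2019.
- [CSU+19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
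- [CSV14] Y. Chen, O. Sheffet, S. Vadhan. Privacy games. WINE 2014; *ACM TEAC* 8(2), 2020; arXiv:1410.1920.
- [Dar64] J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 1964.
- [DKM+06] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves. EUROCRYPT 2006.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [GLRS14] A. Ghosh, K. Ligett, A. Roth, G. Schoenebeck. Buying private data without verification. EC 2014.
- [GR11] A. Ghosh, A. Roth. Selling privacy at auction. EC 2011.
- [GRS09] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC 2009.
- [GS10] M. Gupte, M. Sundararajan. Universally optimal privacy mechanisms for minimax agents. PODS 2010.
- [HGH+14] J. Hsu et al. Differential privacy: an economic method for choosing epsilon. CSF 2014.
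- [NOS12] K. Nissim, C. Orlandi, R. Smorodinsky. Privacy-aware mechanism design. EC 2012.
- [PR13] M. Pai, A. Roth. Privacy and mechanism design. arXiv:1306.2083.
- [Shv26] A. Shvets. Minimax binary counting under shuffle privacy: Poisson limits and randomized-response optimality. arXiv:2603.10073.
- [SY22] I. Schmutte, N. Yoder. Information design for differential privacy. arXiv:2202.05452.
- [War65] S. Warner. Randomized response. *Journal of the American Statistical Association*, 1965.

## A Missing Proofs – Sums of Independent Bits

*Proof of Lemma 2.2.* We use two classical facts about a sum of independent bits. Its mass function is strictly log-concave on its support, by Newton's inequalities. Each of its modes is within $1$ of its mean [Dar64].

The tilted law $p_\theta$ is again the law of such a sum. Tilting multiplies the variance of a bit of mean $q$ by $e^\theta/(1-q+qe^\theta)^2$, which lies in $[e^{-|\theta|},e^{|\theta|}]$. So the variance $\sigma_\theta^2$ of $p_\theta$ is within a factor of $e^{|\theta|}$ of $\sigma^2$. Part (b) follows by integrating $d\mu_\theta/d\theta=\sigma_\theta^2$ and $K'(\theta)=\theta\sigma_\theta^2$.

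For (a), strict log-concavity makes $r$ strictly increasing. The inequalities at a mode follow from $p_\theta(y)/p_\theta(y-1)=e^\theta/r(y)$. By Chebyshev's inequality, a mode has $p_\theta(y)\ge\frac34(4\sigma_\theta+1)^{-1}$. Finally, $p(y)=p_\theta(y)e^{-K(\theta)-\theta(y-\mu_\theta)}$.

For (c), part (a) shows that $r(Z+s)\ge e^\theta$ implies $Z\ge\mu_\theta-2$. By Markov's inequality, this event has probability at most $e^{-\theta(\mu_\theta-2)}\,\mathbb Ee^{\theta Z}=e^{2\theta-K(\theta)}$. Similarly, $r(Z+s)\le e^{-\theta}$ implies $Z\le\mu_{-\theta}+2$, which gives the other bound.

For (d), unimodality shows that the distance equals $\max_yp(y)$. Since $|\mathbb Ee^{\mathrm i\omega Z}|\le\exp(-2\sigma^2\sin^2(\omega/2))$, Fourier inversion bounds this maximum by $C/\sigma$. ∎
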